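\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title{A Matching Proof for the Causal Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The causal bootstrap of \citet{IM18} gives asymptotically valid confidence intervals for the average treatment effect in a completely randomized experiment. Existing proofs rest on limit theorems for sampling without replacement. We give a proof whose only probabilistic limit theorems are the law of large numbers and the central limit theorem for i.i.d.\ variables. The population is matched, unit by unit, to an i.i.d.\ sample, and one assignment is applied to both. Two second-moment inequalities then give the normal limit of the estimator and the consistency of the variance bound. Applied to the imputed population, the same statement is the bootstrap central limit theorem. Two moments suffice in place of four.
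\end{abstract}

\maketitle

\section{Introduction}

The causal bootstrap, proposed by \citet{IM18}, fills in the missing potential outcomes of an experiment in a rank-preserving way and then repeats the experiment on the completed population. Their main result (Theorems 5.1--5.3 and Corollary 5.1 of that paper, henceforth IM) says that the t-ratio is asymptotically normal with variance at most one, while its bootstrap version is asymptotically standard normal. Bootstrap confidence intervals are therefore asymptotically conservative.

This paper derives all four statements from one coupling, Lemma \ref{lem:match}. We allow discrete outcomes and any sampling fraction, and we account for the rounding in the bootstrap population and for the finite number of bootstrap draws.

\subsection{Fixed Populations and Independent Populations}

Randomization theory is harder than i.i.d.\ theory because the outcomes are fixed and the assignments are dependent. If the outcomes were i.i.d., one could fix the assignment instead, and the estimation error would split into three independent i.i.d.\ sums. By itself this describes only an average over populations, whereas we need a statement about a given population.

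However, two large populations with nearly the same distribution can be paired off so that partners are close in mean square. If partners always receive the same assignment, the two experiments have nearly the same estimation error, even after scaling by $\sqrt n$. So a given population behaves like an i.i.d.\ one.

\subsection{Notation}

A population is a list of fixed pairs $\bY_i=(Y_i(0),Y_i(1))$, $i=1,\dots,N$, with empirical distribution $F^p_{01}$, marginals $F_0^p,F_1^p$, and average effect $\tau:=N^{-1}\sum_i(Y_i(1)-Y_i(0))$. The experiment samples $n$ units and treats $n_1$ of them, leaving $n_0=n-n_1$ controls. Equivalently, the \emph{arms} $(A_0,A_1)$ are a uniformly random pair of disjoint subsets of $\{1,\dots,N\}$ of sizes $n_0,n_1\ge1$. Put $p:=n_1/n$ and $q:=n/N$. Let $\hat F_w$ be the empirical distribution of $(Y_i(w))_{i\in A_w}$, and let $\hat\tau$ be the mean of $\hat F_1$ minus that of $\hat F_0$. Limits are taken as $N\to\infty$, possibly along a subsequence.

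We identify distributions with their c.d.f.s and set $F^{-1}(u):=\inf\{y:F(y)\ge u\}$, so that
\begin{equation}\label{eq:inv}
F^{-1}(u)\le y\iff u\le F(y).
\end{equation}
For distributions $G,H$ on $\mathbb R^k$ with finite second moments, the Mallows (Wasserstein) distance $d(G,H)$ is the infimum of $(\E|X-X'|^2)^{1/2}$ over all couplings of $X\sim G$ and $X'\sim H$. We use two textbook facts, neither of which concerns randomization.

\begin{itemize}
\item[(M1)] $d$ is a metric. Convergence in $d$ is equivalent to weak convergence together with convergence of the integral of $|y|^2$, and also to weak convergence together with uniform integrability of $|y|^2$. It implies convergence of means and covariance matrices. By the strong law, the empirical distribution of an i.i.d.\ sequence from $H$ converges to $H$ in $d$ almost surely. See \citet[Lemmas 8.1, 8.3, 8.4]{BF81}.
\item[(M2)] Between the empirical distributions of two lists of $N$ points, the infimum defining $d$ is attained by a one-to-one matching of the lists. Indeed, the cost is linear in a doubly stochastic matrix, and every such matrix is a convex combination of permutation matrices \citep{Bir46}.
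\end{itemize}

\section{The Causal Bootstrap for Average Treatment Effects}

\subsection{The Variance of the Estimator}

For $(Z(0),Z(1))\sim H$ with finite second moments, $p\in(0,1)$ and $q\in[0,1]$, define
\begin{equation}\label{eq:sigma}
\sigma^2(H):=\frac{\var Z(0)}{1-p}+\frac{\var Z(1)}{p}-q\var\bigl(Z(1)-Z(0)\bigr).
\end{equation}
In this notation Neyman's formula reads $n\var(\hat\tau)=\frac N{N-1}\sigma^2(F^p_{01})$. The last term of \eqref{eq:sigma} depends on how the two potential outcomes are paired, which the data do not reveal.

\subsection{Least Favorable Coupling}\label{sec:iso}

If $H$ has marginals $H_0,H_1$, its \emph{isotone coupling} $H^{iso}$ is the distribution of $(H_0^{-1}(U),H_1^{-1}(U))$ for $U$ uniform on $(0,1)$. By \eqref{eq:inv},
\[H^{iso}(y_0,y_1)=\min\{H_0(y_0),H_1(y_1)\}.\]
Write $\sigma^2(H_0,H_1):=\sigma^2(H^{iso})$, and call $H$ \emph{nondegenerate} if it is not a point mass. The following facts are classical (\citealp{Hoe40}; see \citealp{AGL14}). Appendix \ref{app:iso} proves them.

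\begin{prp}\label{prp:iso}\textbf{(Variance Bound)}
\begin{itemize}
\item[(a)] $\sigma^2(H)\le\sigma^2(H_0,H_1)$. For $q>0$, equality holds only if $H=H^{iso}$.
\item[(b)] $\sigma^2(H_0,H_1)>0$ if $H$ is nondegenerate.
\item[(c)] The map $(H_0,H_1)\mapsto H^{iso}$ is continuous in $d$. Both $\sigma^2(H)$ and $\sigma^2(H_0,H_1)$ are jointly continuous in the distributions and in $(p,q)$.
\end{itemize}
\end{prp}

\subsection{Related Literature}

\citet{AGL14} introduced the estimator of the variance bound and proved its consistency under uniform square integrability, using a finite-population Glivenko--Cantelli lemma and a Skorohod representation. \citet{WWMZ20} analyzed such estimators through the Wasserstein distance and obtained uniform coverage for Gaussian intervals under fourth moments. \citet{YZL24} proved a causal bootstrap CLT for stratified experiments under $4+\delta$ moments, drawing on a finite-population CLT and a concentration inequality for sampling without replacement. They and the published version \citet{IM21} also study higher-order refinements, and \citet{BLJDP25} treat other designs. The normal limit of $\hat\tau$ is itself well known; see \citet{Hoe51}, \citet{Haj60} and \citet{LD17}.

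Our method combines older ideas. The use of $d$ for the bootstrap is due to \citet{BF81,BF84}. Comparing a permutation statistic with an independent sum in mean square is the method of \citet{Haj60,Haj61}, and for scalar outcomes our matching is essentially his coupling by ranks. \citet{AM96} deduced a conditional bootstrap CLT from an unconditional one by means of zero-one laws, and \citet{CR13} coupled permuted data with an i.i.d.\ sample. Proving a limit theorem along every convergent sequence of populations, and then applying it to the estimated population, is a standard device \citep{Ber84}. What we add is the observation that one optimal matching of the \emph{pairs} of potential outcomes gives all the first-order results of IM together.

\subsection{Comparison to Existing Proofs}

The proof in IM computes the covariance kernel of $(\hat F_0,\hat F_1)$ and applies the Donsker theorem of \citet{Bic69} at both the sampling and the assignment stage. It then invokes Hadamard differentiability and the functional delta method, and repeats these steps for the bootstrap.

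The shortest alternative we can assemble from the literature quotes a finite-population CLT for $\hat\tau$ and the theorem of \citet{AGL14} for the variance bound, and checks both sets of hypotheses for the imputed population. That argument still rests on two separately proved theorems about sampling without replacement. H\'ajek's comparison with Bernoulli sampling, for example, leads to a triangular-array CLT and leaves the variance bound to be treated afterwards.

Here both theorems are replaced by inequalities \eqref{eq:one} and \eqref{eq:two}. Beyond the symmetry of the design, these use only the expectation and variance of a sample mean. The price is that we obtain no rates and no limit for the empirical process. In particular we do not address refinements, or the remark in IM about other functionals.

\section{Bootstrap Procedure}

\begin{ass}\label{ass:pop}\textbf{(Populations)} $d(F^p_{01},F_{01})\to0$ for some distribution $F_{01}$ with finite second moments. Its marginals are denoted $F_0,F_1$.
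\end{ass}

\begin{ass}\label{ass:design}\textbf{(Design)} $n\to\infty$, $p\to p_\infty\in(0,1)$ and $q\to q_\infty\in[0,1]$.
\end{ass}

In IM the population consists of $N$ i.i.d.\ draws from a distribution with four moments. By (M1), Assumption \ref{ass:pop} then holds almost surely, and two moments are enough for this.\footnote{This takes the populations to be initial segments of one sequence. If they are redrawn for each $N$, four moments still give almost sure convergence. For i.i.d.\ variables with finite variance, $\sum_N\PP(|\bar X_N-\E X|>\varepsilon)<\infty$ for all $\varepsilon>0$ \citep{HR47}. Apply this and the Borel--Cantelli lemma to $|y|^2$ and to the indicators of rational quadrants.} Our results thus hold in their model conditionally on almost every sequence of populations, and the convergence statements hold unconditionally by bounded convergence.

We evaluate \eqref{eq:sigma} at $(p_\infty,q_\infty)$ for limit distributions and at the current $(p,q)$ otherwise. The estimated bound and the t-ratio are
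\[\hat\sigma:=\sigma(\hat F_0,\hat F_1),\qquad T:=\sqrt n\,\frac{\hat\tau-\tau}{\hat\sigma}.\]
Any undefined t-ratio is set to zero.

\subsection{Generating the Empirical Population}\label{sec:pop}

Sort the outcomes in arm $w$, breaking ties arbitrarily, and give the $j$th one the rank $j/n_w$. With $N_0:=\lceil n_0N/n\rceil$ and $N_1:=N-N_0$, make
\[M_j^w:=\lceil (j+1)N_w/n_w\rceil-\lceil jN_w/n_w\rceil\]
copies of that unit. This yields $N$ units, with ranks $u_1,\dots,u_N$. Their potential outcomes are
\[\tilde\bY_i:=\bigl(\hat F_0^{-1}(u_i),\hat F_1^{-1}(u_i)\bigr),\]
so each copy keeps its observed outcome. Let $\tilde F_{01}$ and $\tilde\tau$ be the empirical distribution and the average effect of this population.

Without ties this is formula (3.1) of IM. With ties, that formula gives all tied units their top rank, and need not approximate the isotone population that IM use in their proof. Breaking ties is necessary. If $Y(1)\equiv0$ and $Y(0)$ is Bernoulli$(1/2)$, the top-rank rule imputes the control outcome $1$ to every treated unit. Then $\tilde\tau-\hat\tau\to-p_\infty/2$ and the bootstrap t-ratio diverges.

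\subsection{Resampling Algorithm}\label{sec:resample}

Run the experiment on $\tilde\bY_1,\dots,\tilde\bY_N$, compute $\hat\tau^*$ and $\hat\sigma^*$ from the new arms, and set
\[T^*:=\sqrt n\,\frac{\hat\tau^*-\hat\tau}{\hat\sigma^*}.\]
Section 3.4 of IM assigns the $n$ resampled units by independent Bernoulli$(p)$ draws instead. We allow either scheme, each arm's empirical distribution being normalized by its realized size. Let $G^*$ be the c.d.f.\ of $T^*$ given the data.

\subsection{Confidence Intervals}

Let $\hat G$ be $G^*$ itself, or the empirical c.d.f.\ of $B$ conditionally independent draws from it, where $B\to\infty$ at any rate. For $\alpha\in(0,1)$ put
\begin{equation}\label{eq:ci}
CI:=\bigl[\hat\tau-n^{-1/2}\hat\sigma\,\hat G^{-1}(1-\alpha/2),\ \hat\tau-n^{-1/2}\hat\sigma\,\hat G^{-1}(\alpha/2)\bigr].
\end{equation}
Formula (3.2) of IM is printed with $\alpha$ in each tail, which corresponds to level $1-2\alpha$.

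\section{Large Sample Theory}\label{sec:asy}

The matching argument in Appendix \ref{app:match} shows that, under Assumptions \ref{ass:pop} and \ref{ass:design},
\[d(\hat F_w,F_w)\pto0\quad(w=0,1),\qquad \sqrt n(\hat\tau-\tau)\dto N(0,\sigma^2(F_{01})).\]
The results of this section are deduced from it in Appendix \ref{app:asy}.

\subsection{Consistency and Randomization CLT}

\begin{thm}\label{thm:cons}\textbf{(Consistency)} Under Assumptions \ref{ass:pop} and \ref{ass:design}, $\hat\tau-\tau\pto0$ and $\hat\sigma\pto\sigma(F_0,F_1)=\lim\sigma(F^p_0,F^p_1)$.
\end{thm}

The t-ratio requires $F_{01}$ to be nondegenerate. This is implicit in IM, since in their model $T$ is otherwise $0/0$.

\begin{thm}\label{thm:clt}\textbf{(Randomization CLT)} Under Assumptions \ref{ass:pop} and \ref{ass:design} with $F_{01}$ nondegenerate, $T\dto N(0,\rho^2)$, where
\[\rho^2:=\frac{\sigma^2(F_{01})}{\sigma^2(F_0,F_1)}=\lim\frac{\sigma^2(F^p_{01})}{\sigma^2(F^p_0,F^p_1)}\in[0,1].\]
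\end{thm}

\subsection{Bootstrap CLT}

The bootstrap needs no limit theory of its own. The empirical population satisfies Assumption \ref{ass:pop} with limit $F_{01}^{iso}$, and for that limit $\rho=1$. Let $\Phi$ denote the standard normal c.d.f.

\begin{thm}\label{thm:boot}\textbf{(Bootstrap CLT)} Under the conditions of Theorem \ref{thm:clt},
\[\sup_z|G^*(z)-\Phi(z)|\pto0.\]
Moreover, the supremum tends to zero along every sequence of data sets for which $d(\hat F_w,F_w)\to0$, $w=0,1$.
\end{thm}

\subsection{Asymptotic Validity of Confidence Intervals}

Because these theorems hold along every convergent sequence of populations, compactness makes the coverage statement uniform.

\begin{cor}\label{cor:ci}\textbf{(Coverage)}
\begin{itemize}
\item[(a)] Under the conditions of Theorem \ref{thm:clt}, with $\xi$ standard normal,
\[\PP(\tau\in CI)\to\PP\bigl(|\rho\xi|\le\Phi^{-1}(1-\alpha/2)\bigr)\ge1-\alpha.\]
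\item[(b)] Let $\mathcal P_N$ be a nonempty class of populations of size $N$. Suppose that $|y|^2$ is uniformly integrable over $\bigcup_N\mathcal P_N$, and that on $\mathcal P_N$ the two marginal variances sum to at least a constant $c>0$ for all large $N$. If $n\to\infty$ and $p$ is bounded away from $0$ and $1$, then
\[\liminf_N\ \inf_{F^p_{01}\in\mathcal P_N}\PP_{F^p_{01}}(\tau\in CI)\ge1-\alpha.\]
\end{itemize}
\end{cor}

Corollary 5.1 of IM does not specify the range of its infimum, and part (b) covers both natural readings. First, in their model $\mathcal P_N$ may consist of all populations with the realized marginals $F_0^p,F_1^p$. The hypotheses depend only on the marginals, and hold almost surely by (M1) when $F_{01}$ is nondegenerate. (Otherwise $CI=\{\tau\}$.) Second, $\mathcal P_N$ may consist of all populations obeying a fixed upper bound on fourth moments and a fixed lower bound on the sum of the variances.

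The lower bound cannot simply be dropped. If $Y_1(1)=1$ and all other potential outcomes are zero, then with probability at least $1-p$ the interval is $\{0\}$ and misses $\tau=1/N$.

\appendix

\section{Randomization Distribution by Matching}\label{app:match}

If $A$ is a uniformly random subset of $\{1,\dots,N\}$ of size $m$, then for any real $e_1,\dots,e_N$,
\begin{equation}\label{eq:srs}
\E\Bigl(\frac1m\sum_{i\in A}e_i-\frac1N\sum_{i=1}^Ne_i\Bigr)^2\le\frac1m\cdot\frac1N\sum_{i=1}^Ne_i^2.
\end{equation}
Indeed, one draw has variance $v\le N^{-1}\sum_i e_i^2$, and two distinct draws have covariance $-v/(N-1)\le0$ because the sum of all $N$ draws is constant.

\begin{lem}\label{lem:match}\textbf{(Matching)} Under Assumptions \ref{ass:pop} and \ref{ass:design}, $d(\hat F_w,F_w)\pto0$ for $w=0,1$, and $\sqrt n(\hat\tau-\tau)\dto N(0,\sigma^2(F_{01}))$.
\end{lem}

\begin{proof}
\emph{The coupling.} Let $\bZ=(\bZ_1,\bZ_2,\dots)$ be i.i.d.\ from $F_{01}$, and let $\delta$ be the distance from $F_{01}^p$ to the empirical distribution of $\bZ_1,\dots,\bZ_N$. Both distributions converge to $F_{01}$, so $\delta\to0$ almost surely. By (M2) there is a permutation $\pi$, say the lexicographically first, for which the differences $e_i(w):=Y_{\pi(i)}(w)-Z_i(w)$ satisfy
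\[\frac1N\sum_{i=1}^N\bigl(e_i(0)^2+e_i(1)^2\bigr)=\delta^2.\]
Draw $(A_0,A_1)$ independently of $\bZ$. Use these arms in the population $\bZ_1,\dots,\bZ_N$, and mark the resulting quantities with a superscript $Z$. In the real population use the arms $(\pi(A_0),\pi(A_1))$. Given $\bZ$ these are again uniformly distributed, so the real experiment has the correct distribution.

\emph{The two experiments are close.} Pairing each unit of arm $w$ with its partner couples $\hat F_w$ and $\hat F_w^Z$. Hence
\begin{equation}\label{eq:one}
\E\bigl[d(\hat F_w,\hat F^Z_w)^2\bigm|\bZ\bigr]\le\E\Bigl[\frac1{n_w}\sum_{i\in A_w}e_i(w)^2\Bigm|\bZ\Bigr]=\frac1N\sum_{i=1}^Ne_i(w)^2\le\delta^2.
\end{equation}
Next, $D:=\sqrt n(\hat\tau-\tau)-\sqrt n(\hat\tau^Z-\tau^Z)$ equals $\sqrt n(D_1-D_0)$, where $D_w$ is the mean of $e_i(w)$ over $A_w$ minus its mean over all units. By \eqref{eq:srs},
\begin{equation}\label{eq:two}
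\E[D^2\mid\bZ]\le2n\Bigl(\frac{\delta^2}{n_0}+\frac{\delta^2}{n_1}\Bigr)=\frac{2\delta^2}{p(1-p)}.
\end{equation}
Markov's inequality given $\bZ$, followed by bounded convergence for the conditional probabilities, yields $d(\hat F_w,\hat F_w^Z)\pto0$ and $D\pto0$. It remains to prove the two claims for $\hat F^Z_w$ and $\hat\tau^Z-\tau^Z$, with $\bZ$ random.

\emph{The independent experiment.} The distribution of these quantities given $(A_0,A_1)$ does not depend on $(A_0,A_1)$, so we may regard the arms as fixed. Then $\hat F_w^Z$ is the empirical distribution of $n_w$ i.i.d.\ draws from $F_w$, and $d(\hat F^Z_w,F_w)\pto0$ by (M1).

For the second claim we may center the $\bZ_i$, as this does not change $\hat\tau^Z-\tau^Z$. With $\Delta_i:=Z_i(1)-Z_i(0)$,
\begin{align*}
\sqrt n(\hat\tau^Z-\tau^Z)={}&\frac1{\sqrt n}\sum_{i\in A_1}\Bigl(\frac{Z_i(1)}p-q\Delta_i\Bigr)-\frac1{\sqrt n}\sum_{i\in A_0}\Bigl(\frac{Z_i(0)}{1-p}+q\Delta_i\Bigr)\\
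&-\frac q{\sqrt n}\sum_{i\notin A_0\cup A_1}\Delta_i.
\end{align*}
The three terms are independent, and each tends to a centered normal variable whose variance is the limit of its own. For the first two, this is the i.i.d.\ CLT for $n_w^{-1/2}\sum_{i\in A_w}\bZ_i$ together with the convergence of $p$ and $q$. The third has variance $q(1-q)\var\Delta$. It vanishes in the limit if $q_\infty=1$; otherwise $N-n\to\infty$ and the i.i.d.\ CLT applies again. The three variances add up to
\begin{multline*}
p\var\Bigl(\frac{Z(1)}p-q\Delta\Bigr)+(1-p)\var\Bigl(\frac{Z(0)}{1-p}+q\Delta\Bigr)+q(1-q)\var\Delta\\
=\frac{\var Z(1)}p+\frac{\var Z(0)}{1-p}+\bigl(-2q+q^2+q(1-q)\bigr)\var\Delta,
\end{multline*}
which is \eqref{eq:sigma} and so converges to $\sigma^2(F_{01})$.
\end{proof}

\section{Proofs for Section \ref{sec:iso}}\label{app:iso}

\subsection*{Proof of Proposition \ref{prp:iso}}
We recall the proof of Hoeffding's identity given in \citet{Leh66}. Let $(Z'(0),Z'(1))$ be an independent copy of $(Z(0),Z(1))$. Insert
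\[Z(w)-Z'(w)=\int\bigl(1\{Z'(w)\le y\}-1\{Z(w)\le y\}\bigr)\,dy\]
into $2\cov(Z(0),Z(1))=\E[(Z(0)-Z'(0))(Z(1)-Z'(1))]$. By Fubini's theorem the covariance equals $\iint(H-H_0H_1)\,dy_0\,dy_1$, so that
\[\sigma^2(H)=\Bigl(\frac1{1-p}-q\Bigr)\var Z(0)+\Bigl(\frac1p-q\Bigr)\var Z(1)+2q\iint(H-H_0H_1)\,dy_0\,dy_1.\]
Part (a) follows from $H\le\min\{H_0,H_1\}$, with right continuity for the case of equality. Part (b) follows because the first two coefficients are positive and $\min\{H_0,H_1\}\ge H_0H_1$.

For (c), suppose that $G_w\to H_w$ in $d$ for $w=0,1$. Then $\min\{G_0,G_1\}\to\min\{H_0,H_1\}$ at all pairs of continuity points, so $G^{iso}\to H^{iso}$ weakly. The integral of $|y|^2$ depends only on the marginals and also converges. By (M1), $G^{iso}\to H^{iso}$ in $d$. Finally, \eqref{eq:sigma} is a continuous function of $p$, $q$ and the covariance matrix. \qed

\section{Proofs for Section \ref{sec:asy}}\label{app:asy}

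\subsection*{Proof of Theorems \ref{thm:cons} and \ref{thm:clt}}
Lemma \ref{lem:match} and Proposition \ref{prp:iso}(c) give Theorem \ref{thm:cons}, and also $\sigma^2(F^p_{01})\to\sigma^2(F_{01})$. If $F_{01}$ is nondegenerate, the limit of $\hat\sigma$ is positive by Proposition \ref{prp:iso}(b), so $T\dto N(0,\rho^2)$ by Slutsky's theorem. Proposition \ref{prp:iso}(a) gives $\rho^2\le1$. \qed

\medskip
For the bootstrap we need only check that rounding is negligible. This is a deterministic statement.

\begin{lem}\label{lem:round}\textbf{(Rounding)} Let Assumption \ref{ass:design} hold, and fix a sequence of data sets with $d(\hat F_w,F_w)\to0$ for $w=0,1$. Then $d(\tilde F_{01},F_{01}^{iso})\to0$ and $\sqrt n(\tilde\tau-\hat\tau)\to0$.
\end{lem}

\begin{proof}
Let $L$ be the empirical c.d.f.\ of $u_1,\dots,u_N$, and let $t\in[0,1]$. Arm $w$ contributes $\sum_{j\le tn_w}M_j^w$ ranks that are at most $t$. This sum telescopes, and lies within $1+N_w/n_w$ of $tN_w$. Therefore
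\[|L(t)-t|\le\eta:=2/\min\{n_0,n_1\}=O(1/n).\]
By \eqref{eq:inv}, $\tilde F_{01}=L(\min\{\hat F_0,\hat F_1\})$, with marginals $\tilde F_w=L(\hat F_w)$. Thus $\tilde F_{01}$ is uniformly within $\eta$ of $\min\{\hat F_0,\hat F_1\}$, and converges weakly to $F_{01}^{iso}$ by Proposition \ref{prp:iso}(c).

Let $K$ be the largest absolute observed outcome. For every $a>0$,
\[\frac{K^2}n\le\frac{a^2}n+\sum_{w=0,1}\int_{|y|>a}y^2\,d\hat F_w,\]
so $K=o(\sqrt n)$ by the uniform integrability in (M1). Both $\tilde F_w$ and $\hat F_w$ are supported on $[-K,K]$, and integration by parts gives
\[\Bigl|\int y^k\,d\tilde F_w-\int y^k\,d\hat F_w\Bigr|\le\eta\int_{-K}^Kk|y|^{k-1}\,dy=2\eta K^k,\qquad k=1,2.\]
For $k=1$ this is $o(n^{-1/2})$, which is the second claim. For $k=2$ it is $o(1)$, so the second moments converge and (M1) gives the first claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:boot}}
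Fix a sequence of data sets as in Lemma \ref{lem:round}. The empirical populations satisfy Assumption \ref{ass:pop} with limit $F^{iso}_{01}$, for which $\rho=1$. Theorems \ref{thm:cons} and \ref{thm:clt}, applied to these populations, give $\hat\sigma^*\pto\sigma(F_0,F_1)>0$ and
\[T^*=\sqrt n\,\frac{\hat\tau^*-\tilde\tau}{\hat\sigma^*}+\frac{\sqrt n(\tilde\tau-\hat\tau)}{\hat\sigma^*}\dto N(0,1).\]
As $\Phi$ is continuous, $\sup_z|G^*(z)-\Phi(z)|\to0$.

Under Bernoulli assignment, condition on the number $n_1^*$ of treated units; the design is then completely randomized. The argument just given applies to every sequence with $|n_1^*-np|\le n^{2/3}$, in particular to the worst one. This range has probability tending to one by Chebyshev's inequality, so the conclusion is the same.

Now let the data be random. By Lemma \ref{lem:match} there are constants $\varepsilon_N\to0$ such that $\max_wd(\hat F_w,F_w)\le\varepsilon_N$ with probability tending to one. Among the finitely many data sets with this property choose, for each large $N$, one that maximizes $\sup_z|G^*(z)-\Phi(z)|$. By the above these maxima tend to zero, which proves convergence in probability. \qed

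\subsection*{Proof of Corollary \ref{cor:ci}}
(a) Given the data, $\hat G(z)$ has mean $G^*(z)$ and variance at most $1/(4B)$. So $\hat G(z)\pto\Phi(z)$ for each $z$. Since $\Phi$ is continuous and strictly increasing, $\hat G^{-1}(u)\pto\Phi^{-1}(u)$ for $u\in(0,1)$. With probability tending to one $\hat\sigma>0$, and then by \eqref{eq:ci} the event $\tau\in CI$ is the event
\[\hat G^{-1}(\alpha/2)\le T\le\hat G^{-1}(1-\alpha/2).\]
Theorem \ref{thm:clt} and Slutsky's theorem give the limit. This includes the case $\rho=0$, because $\Phi^{-1}(1-\alpha/2)>0$.

(b) Choose a subsequence, and populations in $\mathcal P_N$, along which the coverage probability tends to the $\liminf$ in question. Their second moments are bounded, so their distributions are tight. Pass to a further subsequence along which these distributions converge weakly and $p,q$ converge. By uniform integrability and (M1) the distributions converge in $d$, and the lower bound on the variances makes the limit nondegenerate. Part (a) applies along this subsequence, so the $\liminf$ is at least $1-\alpha$. \qed

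\begin{thebibliography}{99}

\bibitem[Arenal-Guti\'errez and Matr\'an(1996)]{AM96}
Arenal-Guti\'errez, E., and C. Matr\'an (1996): ``A Zero-One Law Approach to the Central Limit Theorem for the Weighted Bootstrap Mean,'' \emph{Annals of Probability}, 24, 532--540.

\bibitem[Aronow, Green, and Lee(2014)]{AGL14}
Aronow, P. M., D. P. Green, and D. K. K. Lee (2014): ``Sharp Bounds on the Variance in Randomized Experiments,'' \emph{Annals of Statistics}, 42, 850--871.

\bibitem[Beran(1984)]{Ber84}
Beran, R. (1984): ``Bootstrap Methods in Statistics,'' \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung}, 86, 14--30.

\bibitem[Bickel(1969)]{Bic69}
Bickel, P. J. (1969): ``A Distribution Free Version of the Smirnov Two Sample Test in the $p$-Variate Case,'' \emph{Annals of Mathematical Statistics}, 40, 1--23.

\bibitem[Bickel and Freedman(1981)]{BF81}
Bickel, P. J., and D. A. Freedman (1981): ``Some Asymptotic Theory for the Bootstrap,'' \emph{Annals of Statistics}, 9, 1196--1217.

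\bibitem[Bickel and Freedman(1984)]{BF84}
Bickel, P. J., and D. A. Freedman (1984): ``Asymptotic Normality and the Bootstrap in Stratified Sampling,'' \emph{Annals of Statistics}, 12, 470--482.

\bibitem[Birkhoff(1946)]{Bir46}
Birkhoff, G. (1946): ``Tres observaciones sobre el \'algebra lineal,'' \emph{Universidad Nacional de Tucum\'an, Revista, Serie A}, 5, 147--151.

\bibitem[Brennan et al.(2025)]{BLJDP25}
Brennan, J., S. Lahaie, A. Javanmard, N. Doudchenko, and J. Pouget-Abadie (2025): ``Integer Programming for Generalized Causal Bootstrap Designs,'' \emph{Proceedings of the 42nd International Conference on Machine Learning}; arXiv:2410.21464.

\bibitem[Chung and Romano(2013)]{CR13}
Chung, E., and J. P. Romano (2013): ``Exact and Asymptotically Robust Permutation Tests,'' \emph{Annals of Statistics}, 41, 484--507.

\bibitem[H\'ajek(1960)]{Haj60}
H\'ajek, J. (1960): ``Limiting Distributions in Simple Random Sampling from a Finite Population,'' \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5, 361--374.

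\bibitem[H\'ajek(1961)]{Haj61}
H\'ajek, J. (1961): ``Some Extensions of the Wald--Wolfowitz--Noether Theorem,'' \emph{Annals of Mathematical Statistics}, 32, 506--523.

\bibitem[Hoeffding(1940)]{Hoe40}
Hoeffding, W. (1940): ``Ma{\ss}stabinvariante Korrelationstheorie,'' \emph{Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin}, 5, 179--233.

\bibitem[Hoeffding(1951)]{Hoe51}
Hoeffding, W. (1951): ``A Combinatorial Central Limit Theorem,'' \emph{Annals of Mathematical Statistics}, 22, 558--566.

\bibitem[Hsu and Robbins(1947)]{HR47}
Hsu, P. L., and H. Robbins (1947): ``Complete Convergence and the Law of Large Numbers,'' \emph{Proceedings of the National Academy of Sciences}, 33, 25--31.

\bibitem[Imbens and Menzel(2018)]{IM18}
Imbens, G., and K. Menzel (2018): ``A Causal Bootstrap,'' arXiv:1807.02737, version of December 2018.

\bibitem[Imbens and Menzel(2021)]{IM21}
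Imbens, G., and K. Menzel (2021): ``A Causal Bootstrap,'' \emph{Annals of Statistics}, 49, 1460--1488.

\bibitem[Lehmann(1966)]{Leh66}
Lehmann, E. L. (1966): ``Some Concepts of Dependence,'' \emph{Annals of Mathematical Statistics}, 37, 1137--1153.

\bibitem[Li and Ding(2017)]{LD17}
Li, X., and P. Ding (2017): ``General Forms of Finite Population Central Limit Theorems with Applications to Causal Inference,'' \emph{Journal of the American Statistical Association}, 112, 1759--1769.

\bibitem[Wang et al.(2020)]{WWMZ20}
Wang, R., Q. Wang, W. Miao, and X. Zhou (2020): ``Sharp Bounds for Variance of Treatment Effect Estimators in the Finite Population in the Presence of Covariates,'' arXiv:2011.09829.

\bibitem[Yu, Zhu, and Liu(2024)]{YZL24}
Yu, H., K. Zhu, and H. Liu (2024): ``Sharp Variance Estimator and Causal Bootstrap in Stratified Randomized Experiments,'' arXiv:2401.16667.

\end{thebibliography}

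\end{document}
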